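# ASYMPTOTICALLY OPTIMAL MODAL SEQUENCES FOR A CLASS OF THREE-MODE SWITCHED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the globally optimal order of the modes, in the limit of many switches, for an open class of switched systems. A planar three-mode system starts on a target and must be held near it with $N$ arcs, whose order and switching times are both free. In the class considered, one mode is much faster than the others. Apart from $o(N)$ defects, the slow modes of an optimal schedule alternate, and the $k$th fast arc follows slow arc number $\lfloor k\omega+\varphi\rfloor$. The slope $\omega$ traces a complete devil's staircase as one weight in the cost varies. If it is irrational or drifts with time, no finite library of cyclic sequences is asymptotically optimal. This occurs already for three diagonal linear modes and a quadratic cost.

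**Keywords:** Switched dynamical systems, optimal control, mode scheduling, Sturmian words, Aubry–Mather theory.

## 1. INTRODUCTION

A schedule for a switched system consists of a modal sequence $\alpha(1),\dots,\alpha(N)$ and switching times $0=\tau_0\le\dots\le\tau_N=T$. It determines the state through

$$\dot x=f_{\alpha(i)}(t,x),\qquad t\in[\tau_{i-1},\tau_i),\quad i=1,\dots,N. \tag{1}$$

The switching times can be optimized by nonlinear programming, but the number of modal sequences is exponential in $N$. In applications such as power conversion, the sequence is commonly assembled from a short list of cycles (Narayanan *et al.*, 2008).

Ref. (Axelsson *et al.*, 2005) grew the sequence by inserting one mode at a time, and illustrated the method on three diagonal linear modes. It left global optimization of the sequence unsolved. Later algorithms (Wardi and Egerstedt, 2012; Caldwell and Murphey, 2016; Abbasi-Esfeden *et al.*, 2025) do not characterize the globally best sequence either. Relaxation, rounding and regularization approach the optimal cost as the number of switches grows (Bengea and DeCarlo, 2005; Sager *et al.*, 2012; Caponigro *et al.*, 2018), but do not say which order makes the best use of those switches.

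Periodic order is the natural guess. Periodic solutions suffice for planar long-run problems when switching is free (Artstein and Bright, 2010), and a scalar sawtooth with penalized corners is periodic at the optimum (Müller, 1993). We confirm the guess for the matrices of (Axelsson *et al.*, 2005), with a quadratic cost and a start on the sliding arc. Our main result, however, is that it fails in general. We solve the sequencing problem as $N\to\infty$ on an open set of planar three-mode problems. The answer is a family of words with a continuously varying slope, containing cycles of unbounded length as well as aperiodic (Sturmian) words.

Such words are known to be optimal in several discrete-time problems (Hajek, 1985; Bousch and Mairesse, 2002; Morris and Sidorov, 2013; Dance and Silander, 2019), where a given sequence of decision epochs supplies the lattice. Eq. (1) has no such clock. The main difficulty is to show that an optimal schedule builds a lattice from two of its modes, and that the arcs of the third form a Frenkel–Kontorova chain on it. We then adapt the non-crossing argument of (Aubry and Le Daeron, 1983), the potentials of (Mañé, 1996), and the mode-locking ideas of (Aubry, 1983; Mather, 1990).

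Section 2 states the results, Section 3 applies them to diagonal linear systems, and Section 4 discusses their limits. The technical proofs are in the appendices.

## 2. PROBLEM FORMULATION AND THE OPTIMAL MODAL SEQUENCE

Consider Eq. (1) with $x\in R^2$, modes $\alpha\in\{1,2,3\}$, and $x(0)=0$. The state may be read as a tracking error. The cost is

$$J=\int_0^T L(t,x(t))\,dt. \tag{2}$$

**Assumption 2.1.** (i) Each $f_\alpha$ is continuous, and Lipschitz in $x$ uniformly in $t$. The origin is interior to the triangle with vertices $v_\alpha(t):=f_\alpha(t,0)$. (ii) $L$ is continuous and is positive for $x\ne0$. Uniformly in $t$, $L=x^TQ(t)x+o(|x|^2)$, where $Q(t)$ is continuous and positive definite.

We call $P(t):=(v_1,v_2,v_3,Q)(t)$ the *data* at time $t$. Let $J_N$ be the least cost of a schedule with $N$ arcs. Arcs of zero duration are allowed and are counted. A sequence of schedules with $N\to\infty$ is *asymptotically optimal* if $J/J_N\to1$. Exact minimizers are one such sequence.

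Let $\mathcal U$ be the set of data which, after a linear change to coordinates $(\xi,\zeta)$ and multiplication of $Q$ by a positive constant, have the form

$$v_1=\Big(\frac1{1+s},-1\Big),\quad v_2=\Big(\frac{-1}{1-s},-1\Big),\quad v_3=c\,(\mu h^3,1),\quad x^TQx=\xi^2+h^6\zeta^2, \tag{3}$$

$$0<h<h_0,\qquad 1<\mu<2,\qquad c>h^{-7},\qquad |s|<h^7 .$$

The coordinate $\zeta$ is determined by $v_1,v_2$, and $\xi$ is found by completing the square in $Q$. Thus $h,\mu,c,s$ are continuous functions of the data, and $\mathcal U$ is open.

For $\omega>1$ and $\varphi\in R$, define the word $W(\omega,\varphi)$ as follows. Write the letter 1 at the even integers and 2 at the odd integers. Then insert a 3 after each position

$$j_k=\lfloor k\omega+\varphi\rfloor,\qquad k\in Z. \tag{4}$$

This word is periodic for rational $\omega$. Otherwise the gaps $j_{k+1}-j_k$ form a Sturmian sequence.

**Theorem 2.1.** If $h_0$ is small enough, there is a continuous function $\omega=h^{-2}(1+O(\sqrt h))$ on $\mathcal U$ such that the following hold under Assumption 2.1.

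1. Suppose that $P(t)\in\mathcal U$ on a closed interval $\Lambda$. Let $w$ be a finite word that appears in no $W(\omega(P(t)),\varphi)$ with $t\in\Lambda$, $\varphi\in R$. Then asymptotically optimal schedules contain $w$ only $o(N)$ times during $\Lambda$.
2. Suppose that $P(t)\equiv P\in\mathcal U$. Then there are asymptotically optimal schedules whose modal sequences, after their first two letters, are subwords of words $W(\omega(P),\varphi)$.

**Theorem 2.2.** For $h_0$ small enough, $\omega$ also has the following properties.

1. Along a continuous curve in $\mathcal U$, it takes every rational value strictly between its end values on a parameter interval of positive length.
2. Fix the velocities in (3), and let the weight $\varepsilon=h^6$ vary over an interval on which the data stay in $\mathcal U$. Then $\omega$ is nonincreasing in $\varepsilon$, and it is irrational only on a set of Hausdorff dimension zero.

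The proofs start from a problem with frozen data $P$. A *path* $\gamma$ is a finite concatenation of arcs with velocities among $v_1,v_2,v_3$, starting anywhere. Let $N(\gamma)$ be its number of arcs, $D(\gamma)$ its duration, and $I(\gamma):=\int x^TQx\,dt$. Let $F_N$ be the minimum of $I-D$ over paths with $N$ arcs. Appendix A shows that there is a continuous function $\beta(P)>0$ such that

$$-C_0\le F_N+\beta N\le 0, \tag{5}$$

with $C_0$ locally uniform in $P$. Thus $\beta$ is the price of an arc. Define the *energy*

$$E(\gamma):=I(\gamma)-D(\gamma)+\beta N(\gamma)\ \ge\ -C_0 .$$

A *ground state* is a bounded path with a bi-infinite sequence of arcs, in which every finite stretch of arcs minimizes $E$ among paths with the same endpoints. A word is *negligible* for $P$ if its forward frequency is zero in every ground state. Multiplying $Q$ by $\lambda$ multiplies $\beta$ and the ground states by $\lambda^{-1/2}$, and leaves their words unchanged.

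The following reduction is in the spirit of (Alberti and Müller, 2001).

**Proposition 2.1.** Under Assumption 2.1, let $B:=\int_0^T\beta(P(t))^{-2/3}dt$. Then $N^2J_N\to4B^3/27$. Moreover, for asymptotically optimal schedules and any closed interval $\Lambda$:

1. The fraction of the arcs that start in $\Lambda$ tends to $B^{-1}\int_\Lambda\beta^{-2/3}dt$.
2. A word that is negligible for all $P(t)$, $t\in\Lambda$, occurs $o(N)$ times during $\Lambda$.

*Proof.* See Appendix A. □

Theorems 2.1 and 2.2 are proved in Appendices B and C. They have the following consequence for cyclic scheduling.

**Corollary 2.1.** Under Assumption 2.1, suppose that $P(t)\in\mathcal U$ on an interval on which $\omega(P(t))$ is nonconstant or irrational. Fix a finite library of words. Consider schedules whose modal sequences are concatenations of $o(N)$ powers of library words. Then, whatever their switching times, $\liminf J/J_N>1$.

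*Proof.* Choose $t_0$ with $\omega(P(t_0))$ irrational. In a long subword of $W(\omega,\varphi)$, the letter 3 has frequency close to $1/(1+\omega)$. In a library word its frequency is rational. Hence, on a small interval $\Lambda\ni t_0$, Theorem 2.1(1) applies to a fixed power of each library word. An asymptotically optimal subsequence would therefore have only $o(N)$ arcs in $\Lambda$, contradicting Proposition 2.1(1). □

## 3. EXAMPLES

In all three examples $\dot x=A_\alpha x$ with diagonal matrices, and the cost is $\int_0^1|x|^2dt$.

**Round robin.** In (Axelsson *et al.*, 2005), $A_i=\frac12\mathrm{Id}-g_ie_ie_i^T$ with $g=(1.7,1.6,1.5)$. That paper does not specify the cost or the initial state. Put

$$\bar g:=408/767,\qquad u_i:=\bar g/g_i,\qquad\text{so that } u=(240,255,272)/767 .$$

We take $x_i(0)^2=u_i$, which lies on the sliding arc. Let $y_i(t)$ be the time spent in mode $i$ minus $u_it$. Then $y$ moves in the plane $\sum y_i=0$, and

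$$|x|^2=e^{(1-2\bar g)t}\sum u_ie^{-2g_iy_i}.$$

By Jensen's inequality, $L:=|x|^2-e^{(1-2\bar g)t}$ satisfies Assumption 2.1. Its quadratic part is $2\bar g^2e^{(1-2\bar g)t}\sum y_i^2/u_i$. It suffices to find the ground states for the form $\sum y_i^2/u_i$.

Define

$$k_i:=u_i(1-u_i)^2,\quad p:=2\Big(\sum k_i\Big)^{-1/2},\quad r_i:=\tfrac12u_i(1-u_i)p,\quad b_i:=\tfrac16p^3k_i,$$

and let $\bar b$ be the mean of the $b_i$. Then $I-D=\sum_i\int(y_i^2-r_i^2)/u_i\,dt$. A rise of $y_i$ by $2r_iz$ contributes at least

$$\tfrac12u_ib_i(z^3-3z)\ \ge\ u_ib_i\big((z-1)^2-1\big).$$

A fall obeys the same bound with the factor $1-u_i$ in place of $u_i$. The centered cycle 123 of period $p$ attains these bounds with $z=1$, so $\beta\ge\bar b$.

A ground state never repeats a mode, since merging two arcs saves $\beta$. Consider a reversal $iji$ whose middle arc lasts $p\ell$. The fall of $y_i$ has $z=\ell/(1-u_i)$, and the rise of $y_j$ has $z=\ell/u_j$. Their $(z-1)^2$ terms total at least

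$$\frac{(1-u_i-u_j)^2}{1-u_i+u_j}\,\min_l b_l\ >\ 0.09\,\bar b .$$

On the other hand, $|b_i-\bar b|<0.002\,\bar b$. A stretch with $R$ reversals splits into $R+1$ cyclic runs, and the sum of $\bar b-b_i$ over the arcs of a run exceeds $-0.002\,\bar b$. Therefore

$$I-D+\bar bN\ \ge\ 0.088\,\bar bR-C .$$

Stretches of a ground state have bounded energy. Hence $\beta=\bar b$, and reversals are negligible.

By Proposition 2.1, asymptotically optimal sequences consist of $o(N)$ runs of the cycles 123 and 132. The least excess over the relaxed cost satisfies

$$N^2J_N\to\frac32\bar g^2\sum k_i\Big(\int_0^1e^{(1-2\bar g)t/3}dt\Big)^3\approx0.182 .$$

**Infinitely many cycles in one system.** Take $v_\alpha=(\xi_\alpha,\zeta_\alpha)$ from (3) with $s=0$, $\mu=1.9$, $c=h^{-8}$ and $h$ small. Let $x(0)=(1,1,1,1)$ and

$$A_\alpha=\tfrac12\,\mathrm{diag}\big(\xi_\alpha,\,-\xi_\alpha,\,1+h^3\zeta_\alpha,\,1-h^3\zeta_\alpha\big).$$

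Then $|x|^2=2\cosh\xi+2e^t\cosh(h^3\zeta)$. Subtracting $2+2e^t$ gives $Q(t)=\mathrm{diag}(1,e^th^6)$. The data stay in $\mathcal U$, and $\omega$ falls from about $h^{-2}$ to about $e^{-1/3}h^{-2}$. The optimal schedules devote a positive limiting fraction of their arcs to *each* rational slope strictly between the end values.

**An aperiodic optimum.** Take traceless diagonal $3\times3$ matrices and $x(0)=(1,1,1)$. The vector $y:=(\log x_i)$ moves in the plane $\sum y_i=0$, and $|x|^2-3=2|y|^2+O(|y|^3)$ is positive for $y\neq0$. Up to coordinates, all constant data arise this way. These include the uncountably many data with irrational $\omega$ met in the preceding example. For them no periodic modal sequence is asymptotically optimal.

## 4. CONCLUSIONS

On an open set of planar three-mode problems, the asymptotically optimal order of the modes is described by one number. Its dependence on the data rules out, in general, any finite list of cycles.

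The results concern the limit $N\to\infty$ with a start on the target. We have not computed $h_0$ or the size of the loss in Corollary 2.1. Apart from the first example, the optimal order outside $\mathcal U$ is not determined here.

## APPENDIX A. THE FROZEN PROBLEM

*Proof of (5).* Let $\mathcal E:=\{x^TQx\le1\}$. Each arc contributes at least $-C$ to $I-D$. Travel between $\mathcal E$ and a point at distance $R$ contributes an amount that tends to infinity with $R$. Hence $F_N$ is attained and is continuous in $P$. Minimizers start and end in $\mathcal E$, since otherwise they could be trimmed.

Any two points of a bounded set can be joined by two arcs at bounded cost. Consequently

$$F_N+F_M\le F_{N+M},\qquad F_{N+M+2}\le F_N+F_M+C .$$

Fekete's lemma, applied to $F_N$ and to $F_{N-2}+C$, gives (5). The function $\beta$ is continuous, being a locally uniform limit of $-F_N/N$.

By repeating closed paths, and by closing up minimizers, we see that $\beta$ is the least price at which all closed paths have nonnegative energy. A small triangle inside $\mathcal E$ then shows that $\beta>0$. □

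Dilating a path in space and time gives

$$\lambda^3I-\lambda D+\beta N\ge-C_0\qquad\text{for all }\lambda>0. \tag{6}$$

Taking $\lambda$ near 1, on either side, we obtain

$$E=o(N)\quad\Longrightarrow\quad I=\tfrac12\beta N+o(N),\quad D=\tfrac32\beta N+o(N). \tag{7}$$

The stretches of a ground state have bounded energy, by comparison with two arcs. Its duration is therefore infinite in both directions. It has no arc of zero duration and no repeated mode.

**Lemma A.1.** Ground states exist. Suppose that $P_i\to P$, and that $\gamma_i$ is a path for $P_i$ with $N_i\to\infty$ arcs and energy $o(N_i)$. Then a word negligible for $P$ occurs $o(N_i)$ times in $\gamma_i$.

*Proof.* Fix $K$ and $\eta>0$. Call a stretch of $K$ arcs *bad* if its energy exceeds $C_0+1$, or can be lowered by $\eta$ without moving its endpoints. If there are $M$ disjoint stretches of the first kind, then $E(\gamma_i)\ge M-C_0$. If there are $M$ of the second kind, then $E(\gamma_i)\ge M\eta-C_0$. So only $o(N_i)$ stretches are bad.

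For large $K$, a stretch of energy at most $C_0+1$ meets $\mathcal E$. It then lies in a fixed disc, because travel to a distant point is expensive and the two remaining portions have energy at least $-C_0$ each. Hence the distribution of $\gamma_i$, seen from a uniformly chosen arc, has a subsequential limit. This limit is a shift-invariant measure on bounded bi-infinite paths for $P$.

Consider a path in its support. Its long stretches have energy at most $C_0+1$, hence long duration. Being bounded, they contain arcs of positive duration in two different modes.

Suppose that some stretch has a cheaper competitor. Extend both so as to include two such arcs. Their velocities are independent, so adjusting their durations adapts the competitor to all nearby endpoints and data. All nearby stretches are then bad for some $\eta$, which is impossible in the support.

The support thus consists of ground states, and the ergodic theorem gives measure zero to every negligible word. Existence follows by taking $\gamma_i$ to be minimizers of $F_N$. □

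*Proof of Proposition 2.1.* Put $M:=3N/(2B)$. Near time $t$, magnify space and time by $M\beta(P(t))^{1/3}$.

For the upper bound, fix $K$ and proceed in rounds, freezing the data at the start of each. A round consists of two arcs aimed from the current state to the start of a minimizer of $F_K$, followed by that minimizer. As $N\to\infty$, the magnified trajectory of a round is within $o(1)$ of its plan. Errors do not accumulate, since each round starts from the actual state.

By (7), a round lasts $3\beta^{2/3}K/(2M)$ and costs $K/(2M^3)$, up to factors that tend to 1 as $N$ and then $K$ tend to infinity. Up to such factors, the schedule has $N$ arcs and cost $N/(2M^3)=4B^3/(27N^2)$.

For the lower bound, take schedules with $J=O(N^{-2})$. Assumption 2.1 gives $\max|x|\to0$. Cut each schedule into $O(N/K)$ pieces, each having at most $K$ arcs and duration at most $K/M$. The cutting adds $O(N/K)$ arcs.

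To each piece attach the frozen path $\gamma$ with the same modes and the same magnified starting point and durations. It is within $o(1)$ of the magnified trajectory. Summing over the pieces, with $K\to\infty$ slowly enough, gives

$$-o(N)\ \le\ \sum E(\gamma)/\beta\ \le\ M^3J-MB+N+o(N).$$

Since $MB=3N/2$, this is the lower bound.

For asymptotically optimal schedules the right side is $o(N)$. There are $o(N)$ pieces, each with $E\ge-C_0$, so $\sum|E(\gamma)|=o(N)$. Dividing (6) by $\beta$, summing over the pieces that start in $\Lambda$, and arguing as for (7) proves part 1.

Finally, discard pieces containing $o(N)$ arcs in all, so that the remaining ones satisfy $N(\gamma)\to\infty$ and $E(\gamma)/N(\gamma)\to0$ uniformly. Lemma A.1 and the compactness of $\Lambda$ prove part 2. □

## APPENDIX B. PROOF OF THEOREM 2.1

We use the form (3). All $O(\cdot)$ estimates in this appendix are uniform on $\mathcal U$. Arcs of modes 1 and 2 are *slow*, and arcs of mode 3 are *fast*. A fast arc lies on a line $\xi-\mu h^3\zeta=\eta$, which we call the line $\eta$.

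A *block* is the run of slow arcs between two consecutive fast arcs. Suppose that it has $n$ arcs, and that $\zeta$ falls along it from $h^{-2}b$ to $-h^{-2}a$. Put

$$\nu:=h^2n,\qquad m:=(a+b)/2,\qquad d:=(b-a)/2 .$$

The duration of the block is $2mh^{-2}$.

**Lemma B.1.** In a ground state the slow arcs alternate between modes 1 and 2, also across fast arcs. Number them so that the even ones have mode 1, and let the $k$th fast arc follow slow arc $j_k$. Then this fast arc lies on the line $(-1)^{j_k}+hy_k$, with $y_k=O(\sqrt h)$.

In every block, $a$, $b$, $\nu$ and the values of $|\xi|$ at the vertices are $1+O(\sqrt h)$. The values of $|\xi|$ at its interior vertices are equal.

*Proof. Step 1: a lower bound.* For a slow arc with $\xi$-length $\ell$ and $\xi$-midpoint $\bar\xi$, define

$$e:=\int(\xi^2-1)\,|d\xi|+\tfrac43=\ell\bar\xi^2+\tfrac1{12}(\ell-2)^2(\ell+4)\ \ge\ \tfrac13(\ell-2)^2 .$$

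The *excess* of a block is

$$X:=\sum e+\tfrac23(m-1)^2(m+2)+2md^2\ \ge0 .$$

Use a trial price $\beta=\frac43-\kappa h^2$ with $1\le\kappa\le3$, and put

$$\hat E:=\int_{\rm block}(x^TQx-1)\,dt+\beta(n+1)-2mh^{-2}/c .$$

A fast arc contributes at least $-1/c$ times its rise in $\zeta$ to $I-D$. Hence $E\ge\sum\hat E$ on closed paths of positive duration. On a stretch of whole blocks, each followed by its fast arc, the same holds after subtracting $1/c$ times the net rise.

On a block, $\int h^6\zeta^2dt=(a^3+b^3)/3=\frac23m^3+2md^2$. The Cauchy–Schwarz inequality gives $|\sum(\ell-2)|\le(3n\sum e)^{1/2}$, and hence $m-\nu=O(h)(\nu+\sum e)$. Substitution yields

$$\hat E=X+(2-\kappa)m+O(h)(1+X). \tag{8}$$

*Step 2: the price.* Two lines within $O(\sqrt h)$ of $\{-1,1\}$ are joined by a *standard block*. It has $n=h^{-2}+O(1)$ of the appropriate parity, interior vertices alternately at $\xi=\pm1$, and $a=b$ fixed by its duration. Thus $m=1+O(h^2)$ and $X=O(h)$.

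Let $C_1$ be large. For $\kappa=2-C_1h$, every block has $\hat E>0$ by (8), since $m\ge\frac12$ or $X\ge\frac13$. For $\kappa=2+C_1h$, the standard block from the line 1 to itself, closed by a fast arc, has negative energy. So the true price has $\kappa=2+O(h)$, and

$$\hat E=X+O(h)(1+X).$$

*Step 3: every block has small excess.* A ground state has infinitely many fast arcs in both directions, because $\zeta$ is bounded. Call a block *good* if $X\le C_2h$, with $C_2$ so large that all other blocks have $\hat E\ge X/2$. Since energies are bounded, good blocks recur in both directions.

Suppose that some blocks lie between two successive good ones. The stretch between the good blocks has energy at least $\beta+\frac12\sum X-O(h^5)$. The same endpoints are joined by a fast arc, a standard block and a fast arc, with energy $\beta+O(h)$. Minimality gives $X=O(h)$ for every block.

It follows that $a,b,\nu=1+O(\sqrt h)$, and that every slow arc runs from $\mp1$ to $\pm1$ up to $O(\sqrt h)$. A fast arc changes $\xi$ by only $O(h)$, so the slow modes alternate across it.

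*Step 4: first variations.* Let $A_0,\dots,A_n$ be the amplitudes $|\xi|$ at the vertices of a block, and let $\sigma,\sigma'$ be the signs of $\xi$ at its ends. Define $G(1+z):=z^2+z^3/3$. The $i$th arc has $e=G(A_{i-1})+G(A_i)$, and the duration is

$$2mh^{-2}=(1-\sigma s)A_0+2\sum_{0<i<n}A_i+(1+\sigma's)A_n. \tag{9}$$

By strict convexity of $G$, the interior amplitudes have a common value $A$. Since $2(n-1)G(A)=O(h)$, we get $A=1+O(h^{3/2})$.

The amplitudes at the two ends of a fast arc on the line $\sigma+hy$ are $1+z_1$ and $1+z_2$, where

$$z_1=\sigma h(y-\mu a_-),\qquad z_2=\sigma h(y+\mu b),$$

and $a_-$ belongs to the preceding block. Translate this arc in $\xi$, and adjust the interior amplitudes of the two adjacent blocks to preserve (9). Stationarity gives $G'(1+z_1)+G'(1+z_2)=O(h^{3/2})$, that is,

$$(z_1+z_2)\big(2+\tfrac12(z_1+z_2)\big)+\tfrac12(z_1-z_2)^2=O(h^{3/2}).$$

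Here $z_i=O(\sqrt h)$ and $z_1-z_2=O(h)$. Thus $z_1+z_2=O(h^{3/2})$, and $y=O(\sqrt h)$. □

We now reduce the problem to a chain on the real line. A *state* is a pair $(j,y)$ with $j\in Z$ and $|y|\le\frac14$. We identify it with the number

$$\theta:=2j-\mu y .$$

Let $\delta<\frac1{10}$ be a small absolute constant. Choose a set of consecutive integers $n$ that contains those with $|\nu-1|\le\delta/2$ and is contained in those with $|\nu-1|\le\delta$. This set can be kept fixed as $P$ varies locally. A pair $(\theta,\theta')$ is *admissible* if $n=j'-j$ belongs to it. A *chain* is a sequence of states whose consecutive pairs are admissible.

For an admissible pair put $\sigma:=(-1)^j$ and $\sigma':=(-1)^{j'}$. Consider blocks of $n$ alternating arcs, with equal interior amplitudes, from the line $\sigma+hy$ to the line $\sigma'+hy'$. They are parameterized by $(a,b)$. Extend such a block along both lines to $\zeta=0$, and let $H(a,b)$ be the resulting value of $I-D+\beta(n+1)$. Then

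$$H=G(A_0)+2(n-1)G(A)+G(A_n)+\tfrac13(a^3+b^3)+\beta-\kappa\nu+O(h^5). \tag{10}$$

Here $A_0=1+\sigma h(y+\mu b)$, $A_n=1+\sigma'h(y'-\mu a)$, and $A$ is given by (9). The remainder collects the terms in $s$ and $1/c$, and its derivatives are also $O(h^5)$.

The amplitudes are affine in $(a,b)$. So $H$ is strictly convex on the convex set where $a,b,A_0,A,A_n\in[\frac12,2]$. Let $S(\theta,\theta')$ be its minimum there.

Every chain is realized by a path, so sums of $S$ along chains are uniformly bounded below. By Lemma B.1 and minimality, a ground state gives a chain whose blocks attain $S$ and whose sums of $S$ are bounded. The time reversal $x(t)\mapsto-x(-t)$ preserves modes and energy. Therefore

$$S(\theta+4,\theta'+4)=S(\theta,\theta')=S(2-\theta',2-\theta). \tag{11}$$

**Lemma B.2.** If all four pairs are admissible, then

$$S(\theta,\theta')+S(\tilde\theta,\tilde\theta')-S(\theta,\tilde\theta')-S(\tilde\theta,\theta')=-h^4\big(1+O(\delta+h)\big)(\tilde\theta-\theta)(\tilde\theta'-\theta'). \tag{12}$$

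For consecutive pairs with scaled lengths $\nu_-$ and $\nu_+$,

$$\partial_y\big[S(\theta_-,\theta)+S(\theta,\theta_+)\big]=h^2\big[4y+2\mu(\nu_+-\nu_-)+O(h)\big]. \tag{13}$$

The last remainder is also $O(h)$ in $C^1$ as a function of $(y_-,y,y_+)$.

*Proof.* Fix $\sigma,\sigma'$ and treat $\nu$ as a real variable. Replace $(a,b)$ by $(Z,V)$, where $A=1+h^2Z$ and $d=h^2V$. Write $Y:=y+\mu\nu$ and $Y':=y'-\mu\nu$. Eq. (9) becomes

$$m=\nu+h^2\nu Z+\tfrac12h^3(\sigma Y+\sigma'Y')-h^4Z+O(h^5).$$

Put $\psi(Y):=\nu^2Y+Y^3/3$. Substitution in (10) gives

$$\begin{aligned}H={}&\beta-\kappa\nu+\tfrac23\nu^3+h^2\big[Y^2+Y'^2+2\nu Z^2+2\nu^3Z\big]+h^3\big[\sigma\psi(Y)+\sigma'\psi(Y')\big]\\&+h^4\big[2\nu V^2+2\mu V(y+y')+2\mu\nu Z(Y-Y')+\chi(\nu,Z)\big]+O(h^5),\end{aligned}$$

where $\chi=\frac23\nu Z^3+2(\nu^3-1)Z^2-2\nu^2Z$. The remainder is $h^5$ times a smooth function of the variables, of $h$, and of the bounded parameters $\mu$, $s/h^7$, $1/(ch^7)$.

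The equations $h^{-2}\partial_ZH=0$ and $h^{-4}\partial_VH=0$ are smooth and nondegenerate at $h=0$. The implicit function theorem gives

$$Z=-\tfrac12\nu^2+O(h^2),\qquad V=-\frac{\mu(y+y')}{2\nu}+O(h). \tag{14}$$

By convexity this critical point is the minimum. Hence

$$\begin{aligned}S={}&f(\nu)+h^2(Y^2+Y'^2)+h^3\big[\sigma\psi(Y)+\sigma'\psi(Y')\big]\\&-h^4\Big[\mu\nu^3(Y-Y')+\frac{\mu^2(y+y')^2}{2\nu}\Big]+O(h^5),\end{aligned} \tag{15}$$

where $f''=4\nu+O(h^2)$ and the remainder is bounded in $C^2(\nu,y,y')$. This proves (13).

For (12), note first that $|\Delta j|+|\Delta y|\le2|\Delta\theta|$ for any two states. The explicit terms of (15) that contain no signs extend to real $j,j'$ through $\nu=h^2(j'-j)$. Their mixed derivatives are

$$\begin{pmatrix}\partial_j\partial_{j'}&\partial_j\partial_{y'}\\ \partial_y\partial_{j'}&\partial_y\partial_{y'}\end{pmatrix}:\qquad -h^4\left[\begin{pmatrix}4&-2\mu\\-2\mu&\mu^2\end{pmatrix}+O(\delta+h)\right].$$

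The leading matrix is $(2,-\mu)^T(2,-\mu)$. Integrating along the segments that join the two initial states and the two final states gives the right side of (12).

The term $h^3\sigma\psi(Y)$ depends on $\theta'$ only through $\nu$. Its difference in $\theta'$ is therefore $O(h^5|\Delta\theta'|)$, as is the $y$-derivative of that difference. Taking the difference in $\theta$ adds a factor $O(|\Delta\theta|)$. Indeed, if $\Delta j=0$ we differentiate in $y$, and otherwise $|\Delta\theta|\ge1$. The term with $\sigma'$ is symmetric. The same two cases, used in each variable, bound the contribution of the remainder by $O(h^5|\Delta\theta||\Delta\theta'|)$. □

Choose $\delta$, and then $h_0$, so small that the factor $1+O(\delta+h)$ in (12) exceeds $\frac12$.

A *potential* is a continuous 4-periodic function $u$ on the states such that $u(\theta')-u(\theta)\le S(\theta,\theta')$ for all admissible pairs. One potential is the infimum of the sums of $S$ over finite chains ending at $\theta$, including the empty sum. It is bounded and Lipschitz in $y$, locally uniformly in $P$.

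A pair is *tight* if equality holds, and a *tight chain* is a bi-infinite chain of tight pairs. Along a ground state, the nonnegative slacks in the inequality are summable. So the limits of its shifts, taken modulo 4, are tight chains. In particular, tight chains exist.

**Lemma B.3.** For any potential, the states on tight chains form a closed set $\mathcal A$. The tight chains are the orbits in $\mathcal A$ of an increasing homeomorphism $\Phi$ of $R$ with $\Phi(\theta+4)=\Phi(\theta)+4$. The number $\omega:=\lim\Phi^k(\theta)/(2k)$ is independent of the potential, is continuous in $P$, and equals $h^{-2}(1+O(\sqrt h))$.

*Proof.* Closedness follows from compactness. Suppose that $(\theta,\theta')$ and $(\tilde\theta,\tilde\theta')$ are tight, with $\theta<\tilde\theta$ and $\theta'>\tilde\theta'$. The exchanged pairs are admissible, and by (12) their sum is smaller. This contradicts the potential inequality, so tight pairs do not cross.

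If $(\theta_-,\theta)$ and $(\theta,\theta_+)$ are tight, then $y$ minimizes the sum in (13). Since $|2\mu(\nu_+-\nu_-)|\le8\delta<1$, the minimum is interior and the derivative vanishes. By (12), the function $\theta_+\mapsto\partial_yS(\theta,\theta_+)$ is injective. Thus every state of $\mathcal A$ has exactly one tight successor and, likewise, one tight predecessor.

The successor map is therefore an increasing bijection of $\mathcal A$. Extend it affinely across the gaps to obtain $\Phi$. As for any lift of a circle homeomorphism, $\omega$ exists and

$$|\Phi^k(\theta)-\theta-2k\omega|\le4. \tag{16}$$

Distant stretches of a ground state approach tight chains, so its mean block length is $\omega$. This gives independence of the potential and of the admissible set, and Lemma B.1 gives the estimate.

If $P_i\to P$, a subsequence of the potentials constructed above converges to a potential for $P$. Tight chains converge along a further subsequence to a tight chain. Then (16) gives continuity. □

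A *violation of lag $r$* in a chain is an index $k$ with $|j_{k+r}-j_k-r\omega|\ge1$.

**Lemma B.4.** There is a potential whose tight chains have at most $2r$ violations of each lag $r\geq1$. If $\omega$ is irrational, they have none. If $\omega$ is rational, at least one of them has none.

*Proof.* By (11), if $u$ is a potential then so is $\frac12[u(\theta)-u(2-\theta)]$. For this potential, reflection about any odd integer conjugates $\Phi$ to $\Phi^{-1}$.

Suppose that $j_{k+r}-j_k=l+1$, and put $z:=2j_k+1$. Then $\theta_k<z$ and $\theta_{k+r}>z+2l$, so $\Phi^r(z)>z+2l$. Reflection about $z$ gives $\Phi^r(z-2l)>z$. Translation by $4l$ gives $\Phi^r(z+2l)>z+4l$. Consequently

$$\theta_k<z<\theta_{k+2r}-4l, \tag{17}$$

and hence $r\omega\ge l$. If instead $j_{k+r}-j_k=l-1$, the same argument with $z=2j_k-1$ gives the reversed inequalities.

It follows that $|j_{k+r}-j_k-r\omega|\le1$ for all $k$ and $r$. A violation requires $r\omega$ to be an integer $l$, and by (17) it forces $j_{k+2r}-2l\ne j_k$.

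Now the sequence $i\mapsto j_{k+2ri}-2li$ is monotone, because $\Phi^{2r}-4l$ is increasing. Any two of its terms differ by at most 1, so it changes at most once. There is thus at most one violation in each residue class modulo $2r$.

Finally, let $\omega=p/q$ in lowest terms. By (16), the monotone orbits of $\Phi^{2q}-4p$ in $\mathcal A$ are bounded, so there is a fixed point in $\mathcal A$. Its chain has no violation, by (17). □

*Proof of Theorem 2.1.* Arbitrarily long, sufficiently distant stretches of a ground state have the same integer labels as tight chains. By Lemma B.4, violations of each lag have frequency zero in the ground state.

On a finite range of indices with no violation, Eq. (4) holds with $\varphi:=\max_k(j_k-k\omega)$. So every word that appears in no $W(\omega,\varphi)$ is negligible. Proposition 2.1(2) gives part 1.

For part 2, take the path of a tight chain without violations. It is bounded, its stretches have bounded energy, and its arc durations are bounded below. Reach it with two arcs, and follow it at magnification $3\beta N/(2T)$.

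At every second vertex, recompute the next two durations so as to aim at the vertex two steps ahead. Consecutive velocities are independent, so the corrections and the magnified tracking error stay $o(1)$, and the word is unchanged. By (7), lowering the magnification by a suitable factor $1-o(1)$ makes the $N$ arcs last at least $T$. Truncate at $T$, giving any remaining arcs zero duration. By (7) again, the cost is at most $(4B^3/27+o(1))N^{-2}$. □

## APPENDIX C. PROOF OF THEOREM 2.2

*Part 1.* Suppose that the level set $\{\omega=p/q\}$ has empty interior along the curve. By connectedness, some point $P$ of the curve is a limit of points with $\omega>p/q$ and also of points with $\omega<p/q$. Then $\omega(P)=p/q$. Let $u^+$ and $u^-$ be limits of potentials along these two sequences. Both are potentials for $P$. Denote their sets and maps by $\mathcal A^\pm$ and $\Phi_\pm$, and put $\Psi_\pm:=\Phi_\pm^{2q}-4p$.

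Let $\Pi$ be the set of states on chains that satisfy $\theta_{k+2q}=\theta_k+4p$ and have zero energy per period. Such chains are tight for every potential. Thus $\Pi$ is the nonempty set of fixed points of $\Psi_\pm$ in $\mathcal A^\pm$, for either sign. For fixed integer labels, the energy per period is nonnegative, and by (13) it is strictly convex in the $y_k$. Hence $\Pi$ is finite modulo 4.

Let $\pi<\pi'$ be consecutive points of $\Pi$, with midpoint $z$. For data with $\omega>p/q$, the orbits of $\Psi$ run from $-\infty$ to $\infty$, so one step passes $z$. In the limit we obtain $\theta\in\mathcal A^+$ with $\theta\le z\le\Psi_+(\theta)$. Since $\pi$ is fixed, $\theta>\pi$. The orbit of $\theta$ therefore increases from $\pi$ to $\pi'$. Similarly, $\mathcal A^-$ contains an orbit that decreases from $\pi'$ to $\pi$.

The function $u^+-u^-$ is nondecreasing along chains that are tight for $u^+$. So its value at $\pi'$ is at least its value at $\pi$. This holds for every gap of $\Pi$, and periodicity forces equality. The increasing orbit is thus tight for $u^-$ as well.

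The increasing map $\Psi_-$ now has orbits that traverse $(\pi,\pi')$ in opposite directions. They would have to exchange order, which is impossible.

*Part 2.* It suffices to work locally in $\varepsilon$, with a fixed admissible set. Below, $\omega$ is a free variable in the convex hull of that set, and $\omega(\varepsilon)$ is the optimal slope.

For any admissible labels $(j_k)$, setting (13) to zero gives the system

$$y_k=-\tfrac12\mu(\nu_k-\nu_{k-1})+O(h).$$

It is a contraction on $[-\frac14,\frac14]^Z$ with nearest-neighbor coupling $O(h)$. So it has a unique solution, and changing only labels with $|k|>K$ changes $y_0,y_1$ by $O(2^{-K})$.

Let $g$ be a function of $(\sigma,\sigma',\nu,y,y')$ of $C^1$ norm at most $M$, evaluated on block 0 of this solution. Let $\langle g\rangle(\omega)$ be its mean over $\varphi\in[0,2)$ for the labels (4). We need two facts.

(a) The function $\langle g\rangle$ has Lipschitz constant $O(M)$.

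(b) Between consecutive fractions with denominators at most $2K$, it is affine up to a remainder with Lipschitz constant $O(MK^22^{-K})$.

To prove them, first take a quantity that depends only on the labels with $|k|\le K$ and is unchanged when 2 is added to all labels. Its jumps in $\varphi$ occur at $-k\omega$ modulo 1. Their cyclic order changes only at fractions with denominator at most $2K$, so its mean is affine between those fractions. Also, changing $\omega$ to $\tilde\omega$ changes $j_k$ with probability at most $|k||\tilde\omega-\omega|$. So its mean has Lipschitz constant $O(K^2)$ times its supremum.

Now write $g$ as a telescoping sum of such quantities, the one of range $K$ having size $O(M2^{-K})$. This gives (a) and (b).

Define

$$R(\omega,\varepsilon):=\frac{\langle S\rangle}{1+\omega}-\beta ,$$

the mean of $I-D$ per arc. Sums of $S$ are bounded below, so $\langle S\rangle\ge0$. If $\omega(\varepsilon)$ is irrational, Lemma B.4 and equidistribution modulo 2 give $\langle S\rangle=0$ there. In that case $\omega(\varepsilon)$ minimizes $R(\cdot,\varepsilon)$.

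For rational $\omega$, the solutions are periodic and are nondegenerate critical points of the energy per period. Differentiating their critical values and using (14), we get

$$(1+\omega)\,\varepsilon\,\partial_\varepsilon R=\Big\langle\int\varepsilon\zeta^2dt\Big\rangle=\big\langle\tfrac23\nu^3-h^2\nu^5+O(h^3)\big\rangle ,$$

where the remainder is bounded in $C^1$. The mean of a function of $n$ alone is its linear interpolation at $\omega$. By (a), the right side therefore has difference quotients $h^2(2+O(\delta+h))$, and its value is $\frac23+O(\delta+h)$. Hence the difference quotients of $\varepsilon\partial_\varepsilon R$ in $\omega$ equal $h^4(\frac43+O(\delta+h))$, which is positive for small $\delta$ and $h_0$. Consequently, for some $c_1>0$,

$$\varepsilon\mapsto R(\tilde\omega,\varepsilon)-R(\omega,\varepsilon)\ \text{ increases at rate at least }c_1(\tilde\omega-\omega)\quad\text{whenever }\tilde\omega>\omega . \tag{18}$$

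By continuity in $\omega$, this also holds for irrational slopes.

If $\omega(\varepsilon)$ were not nonincreasing, continuity would give $\varepsilon_1<\varepsilon_2$ with irrational values $\omega(\varepsilon_1)<\omega(\varepsilon_2)$. Each value minimizes $R$ at its own parameter, which contradicts (18).

Finally, suppose that $\omega(\varepsilon)$ is irrational and lies between consecutive fractions $\omega_-<\omega_+$ with denominators at most $2K$. The nonnegative function $\langle S\rangle$ vanishes at this interior point. By (b), its affine part has slope $O(K^22^{-K})$. Therefore

$$R(\omega_+,\varepsilon)-R(\omega_-,\varepsilon)=O(K^22^{-K}).$$

Since $\omega_+-\omega_-\ge1/(4K^2)$, Eq. (18) confines $\varepsilon$ to an interval of length $O(K^42^{-K})$. There are $O(K^2)$ pairs $\omega_\pm$. These constants may depend on the parameter interval but not on $K$. Letting $K\to\infty$ gives Hausdorff dimension zero. □

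## REFERENCES

Abbasi-Esfeden R., A. Nurkanović, M. Diehl, P. Patrinos and J. Swevers (2025). An Efficient Mixed-Integer Formulation and an Iterative Method for Optimal Control of Switched Systems Under Dwell Time Constraints. arXiv:2501.05158.

Alberti G. and S. Müller (2001). A New Approach to Variational Problems with Multiple Scales. *Communications on Pure and Applied Mathematics*, Vol. 54, pp. 761-825.

Artstein Z. and I. Bright (2010). Periodic Optimization Suffices for Infinite Horizon Planar Optimal Control. *SIAM Journal on Control and Optimization*, Vol. 48, pp. 4963-4986.

Aubry S. (1983). Exact Models with a Complete Devil's Staircase. *Journal of Physics C*, Vol. 16, pp. 2497-2508.

Aubry S. and P.Y. Le Daeron (1983). The Discrete Frenkel–Kontorova Model and Its Extensions I. *Physica D*, Vol. 8, pp. 381-422.

Axelsson H., Y. Wardi and M. Egerstedt (2005). Transition-Time Optimization for Switched Systems. In: *Proceedings of the 16th IFAC World Congress*, Prague.

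Bengea S.C. and R.A. DeCarlo (2005). Optimal Control of Switching Systems. *Automatica*, Vol. 41, pp. 11-27.

Bousch T. and J. Mairesse (2002). Asymptotic Height Optimization for Topical IFS, Tetris Heaps, and the Finiteness Conjecture. *Journal of the American Mathematical Society*, Vol. 15, pp. 77-111.

Caldwell T.M. and T.D. Murphey (2016). Projection-Based Iterative Mode Scheduling for Switched Systems. *Nonlinear Analysis: Hybrid Systems*, Vol. 21, pp. 59-83.

Caponigro M., R. Ghezzi, B. Piccoli and E. Trélat (2018). Regularization of Chattering Phenomena via Bounded Variation Controls. *IEEE Transactions on Automatic Control*, Vol. 63, pp. 2046-2060.

Dance C.R. and T. Silander (2019). Optimal Policies for Observing Time Series and Related Restless Bandit Problems. *Journal of Machine Learning Research*, Vol. 20.

Hajek B. (1985). Extremal Splittings of Point Processes. *Mathematics of Operations Research*, Vol. 10, pp. 543-556.

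Mañé R. (1996). Generic Properties and Problems of Minimizing Measures of Lagrangian Systems. *Nonlinearity*, Vol. 9, pp. 273-310.

Mather J.N. (1990). Differentiability of the Minimal Average Action as a Function of the Rotation Number. *Boletim da Sociedade Brasileira de Matemática*, Vol. 21, pp. 59-70.

Morris I.D. and N. Sidorov (2013). On a Devil's Staircase Associated to the Joint Spectral Radii of a Family of Pairs of Matrices. *Journal of the European Mathematical Society*, Vol. 15, pp. 1747-1782.

Müller S. (1993). Singular Perturbations as a Selection Criterion for Periodic Minimizing Sequences. *Calculus of Variations and Partial Differential Equations*, Vol. 1, pp. 169-204.

Narayanan G., D. Zhao, H.K. Krishnamurthy, R. Ayyanar and V.T. Ranganathan (2008). Space Vector Based Hybrid PWM Techniques for Reduced Current Ripple. *IEEE Transactions on Industrial Electronics*, Vol. 55, pp. 1614-1627.

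Sager S., H.G. Bock and M. Diehl (2012). The Integer Approximation Error in Mixed-Integer Optimal Control. *Mathematical Programming*, Vol. 133, pp. 1-23.

Wardi Y. and M. Egerstedt (2012). Algorithm for Optimal Mode Scheduling in Switched Systems. In: *Proceedings of the American Control Conference*, Montreal.
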